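# Multicommodity Flows Over Time: An Additive Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known approximation schemes for multicommodity flows over time exceed the time horizon $T$ by $\varepsilon T$, an error that grows with the demands. We show that this is unnecessary for fractional flows with storage at intermediate nodes. In every network, a feasible horizon can be met up to an additive error $\varepsilon\Delta$, in time polynomial in the input size and $1/\varepsilon$, without violating capacities, demands or a cost budget. The parameter $\Delta$ measures the distance of the network from having uniform path-lengths, and it never exceeds the largest transit time of an arc.

For unit transit times, a quickest flow can thus be computed up to $\varepsilon$ time units, however large the demands are. We prove that the exact problem is PSPACE-hard in this case. If storage is prohibited, then even an error of $n^{1-\gamma}$ is unattainable in acyclic $n$-node networks with unit transit times, for every fixed $\gamma>0$, unless P = NP.

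**Keywords:** flow over time, multicommodity flow, additive approximation, intermediate storage, complexity

## 1 Introduction

A large shipment occupies a network for much longer than a single unit of flow needs to cross it. A static flow computation then predicts the duration of the shipment with a small relative error. What remains is the temporal part of the problem: how to fill the network, change between flow patterns, and empty it again. A guarantee of the form $(1+\varepsilon)T$ says nothing about this part once $\varepsilon T$ exceeds the lengths of the paths. This paper asks whether it can be optimized efficiently.

**The Model.** Each arc $e$ of a directed network admits flow at a rate of at most $u_e$ and delivers it $\tau_e$ time units later. Several commodities share the arcs, and all demands are due by time $T$. Flows are fractional and, unless stated otherwise, may wait at nodes. All numbers are encoded in binary. Section 2 has the details.

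**Results from the Literature.** Ford and Fulkerson [5] solve the problem for one source and one sink by repeating a static flow over time. Hoppe and Tardos [8] give a polynomial algorithm for one commodity with many terminals. Several commodities can be handled in the time-expanded network, whose size is proportional to $T$.

Hall, Hippler, and Skutella [7] prove that the multicommodity problem is NP-hard. With storage, their reductions use exponentially large transit times. They also solve the problem exactly in networks with *uniform path-lengths*, where transit times are differences of node potentials. For general networks, Fleischer and Skutella [3] give a fully polynomial approximation scheme with horizon $(1+\varepsilon)T$. Groß and Skutella [6] give approximation schemes, also with relative error, for maximum multicommodity flows without storage.

For one commodity with costs, Schlöter and Weismantel [12] show that optimal flows have a repeated structure when the horizon is long. Kamiyama [10] shows that the bounded-cost problem is PP-hard on a fixed graph.

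For several commodities, repeating a static flow of minimum congestion exceeds the optimal horizon by at most the transit time of one path. We know of no earlier polynomial algorithm that reduces this error to an arbitrarily small fraction of a transit time.

**Contribution of this Paper.** Define the *non-uniformity* of a network by
$$\Delta:=\min\{\lambda : \text{there is }\pi\in\mathbb R^V\text{ with } 0\le\tau_e+\pi_v-\pi_w\le\lambda\text{ for all arcs }e=(v,w)\}.$$
Then $\Delta\le\max_e\tau_e$, and $\Delta=0$ exactly for uniform path-lengths.

In Sections 3 and 4 we give an algorithm that meets any feasible horizon $T$ up to an additive error $\varepsilon\Delta$. It allows costs, several terminals per commodity, and a time window on each arc. For $\Delta=0$, this is the exact guarantee of [7]. Since arcs longer than $T$ can be deleted, we may assume $\Delta\le T$, so it also implies the guarantee of [3]. The error does not depend on the horizon, the demands or the capacities. The running time is a polynomial of high degree, which we have not tried to reduce.

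The analysis has two main steps. We smooth an optimal flow by running it on a random clock. This costs no capacity, but it makes flow leave nodes slightly before it arrives. We then repair this defect with small stocks at the nodes. A stock is paid for once and covers the defect for a long period, so the loss grows only logarithmically with the horizon.

Several ingredients have precedents. Averaging over intervals comes from [7], smoothing over a window of fixed width from [3], and geometrically growing intervals from [2, 3]. Safety stocks are familiar from fluid heuristics for job shops [1].

Section 5 shows that the error cannot be removed and that storage is essential. Both statements hold for unit transit times; see Table 1.

**Table 1.** Computing the optimal horizon with a given additive error in networks with $n$ nodes and unit transit times. Entries marked * are proved here.

| | exact | error $\varepsilon$ | error $n^{1-\gamma}$ | error $n$ |
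|---|---|---|---|---|
| with storage | PSPACE-hard* | poly* | poly* | poly |
| without storage | PSPACE-hard* | coNP-hard* | coNP-hard* | poly |

## 2 Preliminaries

The network $G=(V,E)$ has $n$ nodes and $m$ arcs, with capacities $u_e>0$, transit times $\tau_e\ge0$ and costs $c_e\ge0$. Each commodity $i\in\{1,\dots,k\}$ has balances $D_{v,i}$ that sum to zero. They are positive at its sources and negative at its sinks. All data are rational.

**Flows Over Time.** A flow over time consists of measurable inflow rates $f_{e,i}:\mathbb R\to\mathbb R_{\ge0}$ with bounded support. Let $F_{e,i}(\theta):=\int_{-\infty}^\theta f_{e,i}$. The flow is *feasible* if $\sum_i f_{e,i}\le u_e$ on every arc and if, for all $v$, $i$ and $\theta$,
$$\sum_{e\text{ leaving }v}F_{e,i}(\theta)-\sum_{e\text{ entering }v}F_{e,i}(\theta-\tau_e)\le\max\{D_{v,i},0\},\tag{1}$$
$$\sum_{e\text{ leaving }v}F_{e,i}(\infty)-\sum_{e\text{ entering }v}F_{e,i}(\infty)=D_{v,i}.\tag{2}$$
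Its cost is $\sum_{e,i}c_eF_{e,i}(\infty)$. A flow *without storage* satisfies (1) with equality whenever $D_{v,i}=0$.

**Problem Definition.** Each arc has a *window* $[r_e,d_e]$, and we seek a feasible flow of minimum cost that enters every arc only during its window. A time horizon $T$ corresponds to the windows $[0,T-\tau_e]$, after deleting the arcs with $\tau_e>T$.

The *quickest flow problem* minimizes $T$, possibly subject to a cost budget. The *maximum flow problem* fixes $T$ and the terminals and maximizes the total supply.

## 3 An Additive Approximation Scheme

**Theorem 1.** *Let storage be allowed and let $\varepsilon\in(0,1]$. There is an algorithm, polynomial in the input size and $1/\varepsilon$, that does one of the following.*

- *It correctly reports that no feasible flow respects the windows $[r_e,d_e]$.*
- *It returns a feasible flow that respects the windows $[r_e,d_e+\varepsilon\Delta]$ and costs no more than any feasible flow that respects the original windows.*

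**Normalization.** Compute $\Delta$ and an optimal potential $\pi$ by linear programming. At node $v$, use the local time $\theta-\pi_v$. Arc $e=(v,w)$ then has transit time $\tau_e+\pi_v-\pi_w\in[0,\Delta]$, and its window is shifted by $-\pi_v$. Let $\mathcal T$ be the set of endpoints of the shifted windows.

If $\Delta=0$, all transit times now vanish. Averaging the rates between consecutive points of $\mathcal T$ preserves feasibility, so the problem is a linear program of polynomial size. This is the argument of [7].

Otherwise we choose the unit of time so that $\Delta=1$. Until the end of the proof of Theorem 1, and throughout Section 4, we thus have $0\le\tau_e\le1$.

**The Grid.** Let $H:=\max\mathcal T-\min\mathcal T$. Let $M$ be the least integer that is at least $n$, $m$, $k$, $1/\varepsilon$, $\log_2(H+3)$ and a sufficiently large absolute constant. Put
$$W:=M^7,\quad R:=M^8,\quad \delta:=M^{-17},\quad \eta:=\delta/2,\quad B:=M^{36}.$$
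Constants in $O(\cdot)$ are absolute. Write $\rho(\theta)$ for the distance from $\theta$ to $\mathcal T$.

Partition $[\min\mathcal T-1,\max\mathcal T+1)$ into half-open intervals, called *cells*, with two properties:

- A cell containing a point with $\rho\le2B$ has length at most $\eta/2$. Such a cell is *fine*.
- Any other cell has length at most $\rho(\theta)/B$ for each of its points $\theta$.

Letting the lengths double whenever $\rho$ doubles, we need only $O(MB/\eta+M^2B)$ cells.

**The Linear Program.** For each cell $I$, the variable $x_{e,i,I}\ge0$ is the amount of commodity $i$ that enters $e$ during $I$, at a constant rate. The variable $y_I\ge0$ is an amount of time by which $I$ will be stretched. Let $X_{e,i}$ be the piecewise linear cumulative inflow defined by $x$. The program is

$$\begin{aligned}
\min\quad&\textstyle\sum_{e,i,I}c_e\,x_{e,i,I}\\
\text{s.t.}\quad&X\text{ satisfies (1) and (2)},\\
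&\textstyle\sum_i x_{e,i,I}\le u_e(|I|+y_I)&&\text{for all }e,I,\\
&\textstyle\sum_I y_I\le\varepsilon/2,\\
&x_{e,i,I}=0&&\text{if }I\not\subseteq[r_e-\varepsilon/4,\ d_e+\varepsilon/4].
\end{aligned}$$

The left side of (1) is piecewise linear in $\theta$. It therefore suffices to impose (1) at the endpoints of cells and at their translates by the $\tau_e$. The program has polynomial size.

**Lemma 1.** *A solution of the linear program can be converted in polynomial time into a feasible flow of equal cost that respects the windows $[r_e,d_e+\varepsilon]$.*

*Proof.* Let $\Theta$ be the increasing piecewise linear bijection of $\mathbb R$ that shifts the left end of the grid by $\varepsilon/4$, maps each cell $I$ onto an interval of length $|I|+y_I$, and has slope 1 elsewhere. Put $F_{e,i}:=X_{e,i}\circ\Theta^{-1}$.

This flow obeys the capacities and (2), and its cost is that of $x$. The map $\Theta^{-1}$ has slope at most 1, so
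$$F_{e,i}(\theta-\tau_e)\ge X_{e,i}(\Theta^{-1}(\theta)-\tau_e).$$
Hence (1) holds. The claim about windows follows from $\theta+\varepsilon/4\le\Theta(\theta)\le\theta+3\varepsilon/4$. ∎

The converse direction is proved in Section 4.

**Proposition 1.** *For every feasible flow that respects the windows $[r_e,d_e]$, the linear program has a solution of no larger cost.*

Lemma 1 and Proposition 1 imply Theorem 1. We record two consequences, in the original units of time. For $\Delta=0$, see [7].

**Corollary 1.** *Let storage be allowed and $\Delta>0$. In time polynomial in the input size and $1/\varepsilon$, one can compute*

1. *for the quickest flow problem with optimum $T^*$, a feasible flow within the budget whose horizon is at most $T^*+\varepsilon\Delta$;*
2. *for the maximum flow problem, a flow with the given horizon $T$ whose value is within $\varepsilon\Delta\sum_eu_e$ of the optimum.*

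*Proof.* For the first claim, $T^*$ is at most $\sum_e\tau_e$ plus the total supply divided by $\min_eu_e$. Indeed, the path flows of a cheapest routing can be sent at constant rates within this time. Apply binary search with precision $\varepsilon\Delta/2$, calling Theorem 1 with $\varepsilon/2$.

For the second claim, make the balances variables with prescribed signs, maximize the total supply in the linear program, and use the horizon $T-\varepsilon\Delta$. At most $\varepsilon\Delta\sum_eu_e$ units of an optimal flow arrive after that time. ∎

For unit transit times we have $\Delta\le1$. In particular, the least feasible integer horizon can be determined up to one step in polynomial time.

## 4 From Arbitrary Flows to Flows on the Grid

**Particles and Plans.** A *particle* consists of a commodity, a walk $e_1,\dots,e_\ell$ with $\ell<n$ from one of its sources to one of its sinks, and times $t_1,\dots,t_\ell$. The pair $(e_j,t_j)$ is its $j$-th *passage*.

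A *plan* is a finite measure on particles in which the mass starting or ending at each terminal equals its supply or demand. The *load* $\lambda_e(J)$ is the mass of passages through $e$ at times in $J$. The cost of the plan is $\sum_ec_e\lambda_e(\mathbb R)$. A plan has

- *slack* $s$ if all particles satisfy $t_{j+1}\ge t_j+\tau_{e_j}+s$ for all $j$;
- *tolerance* $a$ if all passages through each arc $e$ lie in $[r_e-a,d_e+a]$;
- *overload* $\omega$ if for each $e$ there is a measure $\nu_e$ of total mass at most $\omega u_e$ with $\lambda_e(J)\le u_e|J|+\nu_e(J)$ for all intervals $J$.

Overload is measured in total over the whole horizon, not per unit of time.

**Observation 1.** *A feasible flow that respects the windows yields a plan on simple paths with slack, tolerance and overload zero, and with no larger cost.*

To see this, choose a time step that divides all transit times and window endpoints. Averaging over the steps gives a static flow in the time-expanded network [4, 5]. Decompose it into paths, replace cycles in $G$ by waiting, and spread each path flow uniformly over one step.

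### 4.1 Random Clocks

Let $w(\theta):=\max\{W,\rho(\theta)\}$. This function is 1-Lipschitz and has $O(M)$ linear pieces. For $0<\sigma\le1/4$ and $U\in[-1,1]$, the map
$$\varphi_U(\theta):=\theta+U\sigma w(\theta)$$
is an increasing bijection with slopes in $[1-\sigma,1+\sigma]$. Write $t^U:=\varphi_U^{-1}(t)$.

Let $U$ be random with a symmetric density $p$ on $[-1,1]$. To *smooth* a plan with slope $\sigma$, replace each particle by the distribution of the particle with times $t_1^U,\dots,t_\ell^U$. All its passages use the same $U$.

**Lemma 2.**

(a) *We have $|t^U-t|\le2\sigma w(t)$. If $t'\ge t$, then $t'^U-t^U\ge(t'-t)/(1+\sigma)$.*

(b) *Smoothing preserves cost and does not increase overload. It turns tolerance $a\le1$ into tolerance $a+2\sigma W$.*

(c) *With $z(\theta):=(t-\theta)/(\sigma w(\theta))$, the time $t^U$ has density*
$$g_t(\theta)=p(z(\theta))\,\frac{1+\sigma z(\theta)w'(\theta)}{\sigma w(\theta)}.$$

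*Proof.* Part (a) follows from the slope bounds and $|\varphi_U(t)-t|\le\sigma w(t)$.

The tolerance bound follows from monotonicity and from (a) at the points $r_e-a$ and $d_e+a$, where $w=W$. The new load of an interval $J$ is
$$\mathbb E\,\lambda_e(\varphi_U(J))\le u_e\,\mathbb E|\varphi_U(J)|+\mathbb E\,\nu_e(\varphi_U(J)).$$
Since $\mathbb EU=0$, we have $\mathbb E|\varphi_U(J)|=|J|$ exactly. The last term defines a measure with the same total mass as $\nu_e$. This proves (b).

For (c), differentiate $\Pr[t^U\le\theta]=\Pr[U\ge z(\theta)]$. ∎

### 4.2 Creating Slack

The next lemma says that all transit times can be lengthened by $\delta$ at a negligible price, even if the horizon is exponentially long.

**Lemma 3.** *The plan of Observation 1 can be transformed into a plan of equal cost with slack $\delta$, tolerance $O(M^{-10})$ and overload $O(M^{-3})$.*

*Proof.* Partition the set of $\theta\in[\min\mathcal T,\max\mathcal T]$ with $\rho(\theta)\ge50M$ into intervals, called *epochs*, such that $|J|\le\rho(\theta)/10$ for each epoch $J$ and all $\theta\in J$. Since $\log_2H\le M$, we need only $O(M^2)$ epochs.

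Call a passage $(e_j,t_j)$ of the given plan *light* if

1. $\rho(t_j)\le100M$, or
2. the same particle has a passage $(e_{j'},t_{j'})$ with $|t_{j'}-t_j|\le\rho(t_j)/2$ and $u_{e_{j'}}\le u_{e_j}/R$.

All other passages are *heavy*. These labels stay fixed. Light passages will simply be delayed, while heavy passages will be supplied from stocks.

*Step 1: Smoothing.* Smooth the plan with slope $\delta$ and uniform $U$. The overload remains zero, and the tolerance is $2\delta W$. By Lemma 2(a),
$$t_{j+1}^U\ge t_j^U+\tau_{e_j}-\delta.$$

*Step 2: Delaying light passages.* Put $s_j:=t_j^U+2\delta j$ if the $j$-th passage is light, and $s_j:=t_j^U$ otherwise. For $j\ge2$, call $s_{j-1}+\tau_{e_{j-1}}+\delta$ the *ready time* of passage $j$. The passage is *premature* if $s_j$ is smaller than its ready time. No light passage is premature, and a heavy passage is premature by at most $\zeta:=2\delta M$.

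We bound the overload created by the delays. The density $g_t$ is at most $1/(\delta w(t))$. On each linear piece of $w$ within its support, it is a constant multiple of $w^{-2}$ and hence monotone. Its total variation is therefore $O(M/(\delta w(t)))$. Translating it by at most $2\delta M$ changes it by $O(M^2/w(t))$ in the $L^1$-norm. So the additional load on an arc $e$ has mass
$$O(M^2)\int\frac{d\lambda_e^{\rm light}(t)}{w(t)},\tag{3}$$
where $\lambda_e^{\rm light}$ is the load of the light passages in the given plan.

Passages of the first kind have mass $O(M^2u_e)$ and contribute $O(M^2u_e/W)$ to the integral.

Every other light passage lies in an epoch $J$. Let $\rho_J$ be the maximum of $\rho$ on $J$. Its particle passes one of at most $m$ arcs of capacity at most $u_e/R$, at a time within $\rho_J/2$ of $J$. These particles have mass $O(M\rho_Ju_e/R)$, and $w\ge0.9\rho_J$ on $J$. Each epoch thus contributes $O(Mu_e/R)$ to the integral.

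Altogether, (3) is $O(M^4/W+M^5/R)\,u_e=O(M^{-3})\,u_e$.

*Step 3: Building stocks.* We process the indices $j=2,3,\dots$ in turn. At stage $j$, only passages with index at least $j$ are changed, and times only increase. We maintain the following invariant: a premature passage with an unprocessed index is unchanged since Step 2, and so is its predecessor.

A premature $j$-th passage is therefore heavy and has time $s_j=t_j^U$. This time lies in an epoch, because $\rho(t_j)>100M$ and $|t_j^U-t_j|\le\rho(t_j)/100$. Group these passages by commodity, arc and epoch.

Consider a group on arc $e$ whose epoch $J$ has right endpoint $b$. Select its earliest passages, of total mass $\zeta u_e$, or the whole group if it has less mass. Postpone each selected passage to time $b+\zeta$. Then follow its particle: as long as the next passage is premature, postpone that passage to its ready time. This maintains the invariant.

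We claim that, within the group, at all times $\theta$,
$$\text{mass that has entered }e\text{ by }\theta\ \le\ \text{mass that is ready by }\theta.\tag{4}$$
Let $A(\theta)$ be the mass of the group with $t_j^U\le\theta$. The right side of (4) is at least $A(\theta-\zeta)$. The smoothed plan had no overload, so $A(\theta)-A(\theta-\zeta)\le\zeta u_e$. For $\theta<b+\zeta$, the left side equals
$$\max\{A(\theta)-\zeta u_e,\,0\}\le A(\theta-\zeta).$$
From time $b+\zeta$ on, the whole group is ready. This proves (4), and later stages do not affect it.

Next we bound the effect of the postponements. Suppose passage $j'\ge j$ of a selected particle is moved. Its new time is at most $b+2M$, and
$$b+2M-t_j^U\le|J|+2M\le\rho(t_j)/5.$$
This has two consequences.

First, the new time is less than $t_j+\rho(t_j)$. The deadline $d_{e_{j'}}$ belongs to $\mathcal T$ and is at least $t_{j'}\ge t_j$, so it is at least $t_j+\rho(t_j)$. The deadline is thus respected.

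Second, $t_{j'}^U\le b+2M$, so Lemma 2(a) gives $t_{j'}-t_j\le\rho(t_j)/2$. Since passage $j$ is heavy, $u_{e_{j'}}>u_e/R$. The group therefore moves a mass of at most $\zeta Ru_{e'}$ on any arc $e'$.

There are $O(M^5)$ groups over all stages. Counting every moved passage as additional load, they add overload $O(M^5\zeta R)=O(M^{-3})$. The tolerance is at most $2\delta W+2\delta M=O(M^{-10})$.

*Step 4: Exchanging particles.* In each group, couple the ready times with the entry times in increasing order. By (4), every entry time is coupled with a ready time that is not later. Let the particle with that ready time take over passages $j,j+1,\dots$ of its partner. Do this for $j=2,3,\dots$ in turn.

Partners belong to the same commodity and are at the same node after the same number of arcs. We therefore obtain a plan, on walks with fewer than $n$ arcs, whose loads are unchanged. No passage is premature, so the plan has slack $\delta$. ∎

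### 4.3 Averaging over the Cells

Smooth the plan of Lemma 3 once more, now with slope $\sigma:=\delta/8$ and with $p(z)$ proportional to $e^{-4M|z|}$ on $[-1,1]$. By Lemma 2, the result has slack $\eta$, tolerance $a=O(M^{-10})$ and overload $O(M^{-3})$.

For a distribution function $K$, let $\bar K$ be the function obtained by spreading the mass of each cell uniformly over that cell. The next lemma shows that this averaging almost preserves flow conservation.

**Lemma 4.** *Let $t$ and $t'$ be the times of consecutive passages of a particle in the plan of Lemma 3, and let $\tau$ be the transit time of the first of the two arcs. Let $K$ and $L$ be the distribution functions of $t^U$ and $t'^U$. With $\kappa:=e^{-2M}$,*
$$\bar L(\theta)-\bar K(\theta-\tau)\le\begin{cases}0&\text{if }\rho(\theta)\le B,\\ \kappa&\text{otherwise.}\end{cases}$$

*Proof.* Slack $\eta$ implies $L(\theta)\le K(\theta-\tau-\eta)$ for all $\theta$. Outside the grid, averaging changes nothing.

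If $\rho(\theta)\le B$, any cell containing $\theta$ or $\theta-\tau$ is fine. Hence
$$\bar L(\theta)\le L(\theta+\eta/2)\le K(\theta-\tau-\eta/2)\le\bar K(\theta-\tau).$$

Now let $\rho(\theta)>B$. We may assume that $\theta$ lies in the grid, since otherwise both terms are 0 or both are 1. Put $h:=\rho(\theta)/B>1$ and $Q:=[\theta-4h,\theta+4h]$. Let $g_{\min}$ and $g_{\max}$ be the essential infimum and supremum of $g_t$ on $Q$.

All cells meeting $[\theta-\tau,\theta]$ lie in $Q$, so $\bar K(\theta)-\bar K(\theta-\tau)\le\tau g_{\max}$. At both endpoints $b$ of the cell containing $\theta$,
$$K(b)-L(b)\ge K(b)-K(b-\tau-\eta)\ge(\tau+\eta)g_{\min}.$$
By interpolation, the same bound holds for $\bar K(\theta)-\bar L(\theta)$. Together,
$$\bar L(\theta)-\bar K(\theta-\tau)\le\tau g_{\max}-(\tau+\eta)g_{\min}.\tag{5}$$

We use the formula in Lemma 2(c). If $|z|>1$ throughout $Q$, the right side of (5) is zero. Otherwise, since $w$ varies on $Q$ by a factor $1+O(1/B)$, the function $z$ varies on $Q$ by $O(1/(\delta B))=O(\delta/M^2)$. Two cases remain.

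If $|z|\le1$ throughout $Q$, then
$$\frac{g_{\max}}{g_{\min}}\le\frac{1+\sigma}{1-\sigma}\,\bigl(1+O(\delta/M)\bigr)\le1+\eta.$$
As $\tau\le1$, the right side of (5) is at most zero.

If $Q$ also contains a point with $|z|>1$, then $|z|\ge1/2$ throughout $Q$. In that case $p(z)\le4Me^{-2M}$ and $\sigma w\ge8M$ on $Q$. Hence $g_{\max}\le\kappa$. ∎

*Proof of Proposition 1.* We remove the remaining error $\kappa$ with one more, exponentially small, stock.

Fix a particle of the plan of Lemma 3, with walk $e_1,\dots,e_\ell$. Let $\alpha_1,\dots,\alpha_\ell$ be the earliest times for this walk with slack $\eta$ and tolerance $a$:
$$\alpha_1:=r_{e_1}-a,\qquad \alpha_{j+1}:=\max\{r_{e_{j+1}}-a,\ \alpha_j+\tau_{e_j}+\eta\}.$$
Define the latest times $\beta_1,\dots,\beta_\ell$ symmetrically from the deadlines. Then $\alpha_j\le t_j^U\le\beta_j$ for all $U$. All $\alpha_j$ and $\beta_j$ are within $3M$ of $\mathcal T$, so they lie in fine cells.

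For each $j<\ell$, give a fraction $\kappa$ of the particle the times
$$\alpha_1,\dots,\alpha_j,\ \beta_{j+1},\dots,\beta_\ell.$$
We say that this fraction is *parked* after $e_j$. Smooth the remaining fraction as above. Finally, spread all passages uniformly over their cells, and let $x_{e,i,I}$ be the resulting masses. The cost and the balances (2) are unchanged.

*Flow conservation.* It suffices to show, for each particle and each $j<\ell$, that the mass having entered $e_{j+1}$ never exceeds the mass having left $e_j$.

Each parked fraction has this property on its own, because it has slack $\eta$ and uses only fine cells. By Lemma 4, the smoothed fraction violates it by at most $\kappa$, and only at times $\theta$ with $\rho(\theta)>B$.

At such a time, $\bar L(\theta)>0$ and $\bar K(\theta-\tau_{e_j})<1$. This gives $\alpha_{j+1}-1<\theta<\beta_{j+1}+1$. Since $\theta$ is far from $\mathcal T$, in fact $\alpha_{j+1}+1<\theta<\beta_{j+1}-1$. At time $\theta$, the whole fraction parked after $e_j$ has therefore left $e_j$ and has not yet entered $e_{j+1}$. It covers the violation, and (1) follows.

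*Windows.* The tolerance is $O(M^{-10})$, and cells near the endpoints of windows are fine. Every cell used on $e$ thus lies in $[r_e-\varepsilon/4,d_e+\varepsilon/4]$.

*Capacities.* The total load of $e$ is at most $(H+3)u_e\le2^Mu_e$. The parked fractions add overload at most $M2^M\kappa$, so before averaging the overload is still $O(M^{-3})$. With the corresponding measures $\nu_e$, put $y_I:=\sum_e\nu_e(I)/u_e$. The capacity constraints of the linear program then hold, and
$$\sum_Iy_I=O(M^{-2})\le\varepsilon/2.$$
This proves Proposition 1, and with it Theorem 1. ∎

## 5 Hardness Results for Unit Transit Times

**Theorem 2.** *Deciding whether a multicommodity flow over time with a given integer horizon exists is PSPACE-hard, with or without storage. This holds in acyclic networks with unit transit times and polynomially bounded integer capacities.*

**Theorem 3.** *Fix $\gamma>0$. Without storage, it is coNP-hard to approximate the optimal horizon within an additive error of $n^{1-\gamma}$, in the same class of networks.*

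In both theorems the number of commodities is part of the input, and the demands are exponentially large. The proofs share one gadget. It combines the encoding of linear systems by flows, as in Itai [9], with periodically repeated constraints, as in Orlin [11].

### 5.1 Simulating Rules by Flows

A *rule system* has Boolean variables, a start variable $z$, a number $N$ in binary, and a list of rules. The *body* of a rule is a list of $r\ge1$ pairs $(v_j,l_j)$, each a variable and a lag in $\{0,1\}$. Its *head* is a variable other than $z$ or the symbol $\bot$. Rules with head $\bot$ have $r\ge2$ and only lags 0.

The variable $z$ is derived at step 0. The head of a rule is derived at a step $\theta\in\{0,\dots,N-1\}$ if every $v_j$ is derived at step $\theta-l_j$. The system is *safe* if $\bot$ is never derived.

Think of $v(\theta)$ and $\bar v(\theta)$ as the values of a variable and its negation, both zero outside the $N$ steps. We use the following constraints:
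$$\begin{aligned}
\textstyle\sum_jv_j(\theta-l_j)+\bar h(\theta)&\le r&&\text{for each rule with head }h\ne\bot,\\
\textstyle\sum_jv_j(\theta)&\le r-1&&\text{for each rule with head }\bot,\\
z(\theta)+z(\theta-1)+\bar z(\theta-1)&\le1,\\
\bar z(\theta)&\le1.
\end{aligned}$$

**The Network.** Each constraint becomes a *constraint arc* whose capacity is its right-hand side. All other arcs have capacity 1.

For a variable $v$, create one commodity for each occurrence of $v$ or $\bar v$ in a constraint. Arrange these cyclically and insert a dummy commodity after each one. We call all of them *copies* of $v$.

Each copy has demand $N$, its own source and sink, a private first arc and a private last arc. It has a *true route* and a *false route*, each with eight arcs, which share the first and the last arc. Apart from this, routes are disjoint except for the following identifications.

- The third arc of the true route of a copy is also the third arc of the false route of the next copy.
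- For an occurrence with lag $l$, arc number $5+l$ of its true route is the constraint arc. For an occurrence of $\bar v$, the false route is used instead.

Finally, add a *trigger* commodity with demand 1. It has one route of eight arcs, all private except the fifth, which is the arc of the last constraint. Set $T:=N+8$.

The network is acyclic, and each commodity can reach its sink only on its designated routes. Indeed, an occurrence commodity that changes route after the third arc ends at the sink of a dummy. A dummy that does so can reach only sinks of other commodities. Changing route after a constraint arc also leads to a foreign sink.

If the system is safe, the horizon $T$ can be met without storage. During $[\theta,\theta+1)$, send each copy of $v$ at rate 1 along its true route if $v$ is derived at step $\theta$, and along its false route otherwise. Send the trigger during $[0,1)$.

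The following lemma gives a quantitative converse.

**Lemma 5.** *Suppose there is a feasible flow with horizon $T+\xi$, where $0\le\xi<1$, in which no copy waits at an intermediate node. Then there are numbers $v(\theta)\in[0,1]$ and $\beta(\theta)\ge0$, for $0\le\theta<N$, with $\sum_\theta\beta(\theta)\le k\xi$ and*

(a) $1-z(0)\le5k\xi$;

(b) $1-h(\theta)\le\sum_j(1-v_j(\theta-l_j))+2\beta(\theta)$ *for each rule with head $h\neq\bot$;*

(c) $1\le\sum_j(1-v_j(\theta))$ *for each rule with head $\bot$.*

*Proof.* For a copy $c$, let $x_c(\theta)$ and $\bar x_c(\theta)$ be the amounts starting on its two routes during $[\theta,\theta+1)$. Put
$$\beta_c(\theta):=1-x_c(\theta)-\bar x_c(\theta)\ge0,\qquad\beta(\theta):=\sum_c\beta_c(\theta).$$
At most $\xi$ units of $c$ start after time $N$, so $\sum_\theta\beta_c(\theta)\le\xi$.

If $c'$ follows $c$, their common arc gives $x_c+\bar x_{c'}\le1$, that is, $x_{c'}\ge x_c-\beta_{c'}$. Going around the cycle, the values $x_c(\theta)$ of any two copies of $v$ differ by at most $\beta(\theta)$. Let $v(\theta)$ be their minimum. Every copy $c$ of $v$ then satisfies
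$$x_c(\theta)\ge v(\theta),\qquad\bar x_c(\theta)\ge1-v(\theta)-2\beta(\theta).$$

Substitute these bounds into the capacity constraints of the constraint arcs during $[\theta+4,\theta+5)$. The arcs of the rules give (b) and (c). The third constraint gives $z(\theta)\le2\beta(\theta-1)$ for $\theta\ge1$.

On the arc of the last constraint, the trigger can send at most $z(\theta)+2\beta(\theta)$ in step $\theta$, and at most $\xi$ after the last step. Hence $1\le z(0)+4k\xi+\xi$, which implies (a). ∎

### 5.2 PSPACE-Hardness of the Exact Problem

*Proof of Theorem 2.* Consider a feasible flow with horizon $T$, possibly with storage. A copy can enter its first arc only during $[0,N)$ and its last arc only during $[7,N+7)$. Its demand saturates both arcs. The average time between entering them is therefore exactly 7, so the copy does not wait.

Apply Lemma 5 with $\xi=0$. By (a), (b) and induction, $v(\theta)=1$ whenever $v$ is derived at step $\theta$. By (c), the system is safe. Thus the horizon $T$ is feasible if and only if the system is safe.

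It remains to see that safety is PSPACE-hard. Take a deterministic one-tape machine that works in polynomial space and always halts. Introduce a variable for each tape position and each possible content, where the content includes the state if the head is there.

Rules with body $(z,0)$ derive the initial configuration. Rules with lags 1 derive the next content of each position from the contents of that position and its neighbours. Each variable containing the rejecting state, listed twice, forms the body of a rule with head $\bot$. Choose $N$ larger than the number of configurations. The system is safe exactly if the machine accepts. ∎

### 5.3 No Additive Scheme without Storage

*Proof of Theorem 3.* We encode truth assignments by residues, following Stockmeyer and Meyer [13]. Take a 3-CNF formula with $q\ge2$ clauses. Assign the $i$-th prime $p_i$ to its $i$-th variable, and let $N:=\prod_ip_i$.

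Introduce variables $y_{i,a}$ for $a\in\mathbb Z/p_i\mathbb Z$, and one variable for each clause. The rules are as follows.

- The variable $z$ derives $y_{i,0}$ with lag 0.
- The variable $y_{i,a}$ derives $y_{i,a+1}$ with lag 1.
- With lag 0, $y_{i,0}$ derives each clause containing the $i$-th variable positively, and $y_{i,1}$ derives each clause containing it negatively.
- All $q$ clause variables together derive $\bot$.

Here $y_{i,a}$ is derived exactly at the steps congruent to $a$ modulo $p_i$. By the Chinese remainder theorem, the system is safe if and only if the formula is unsatisfiable. In that case the horizon $T$ is feasible without storage.

Suppose the formula is satisfiable and a flow without storage has horizon $T+\xi$, with $0\le\xi<1$. Let $\theta$ be a step at which $\bot$ is derived. Each clause variable $C$ is derived at step $\theta$ by a chain of rules with one-element bodies, and this chain uses each step at most twice. Lemma 5(a) and (b) give
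$$1-C(\theta)\le5k\xi+4k\xi=9k\xi.$$
By (c), $\xi\ge1/(9qk)$.

Now subdivide every arc into $s$ arcs of unit transit time and multiply all demands by $s$. This multiplies the optimal horizon by $s$. The gap between the two cases becomes at least $s/(9qk)$, while the number $n$ of nodes is $s$ times a polynomial in the size of the formula. For fixed $\gamma$, a polynomially large $s$ makes the gap exceed $2n^{1-\gamma}$. ∎

## References

1. J. G. Dai and G. Weiss. A fluid heuristic for minimizing makespan in job shops. *Operations Research*, 50:692–707, 2002.
2. L. Fleischer and J. Sethuraman. Efficient algorithms for separated continuous linear programs: The multicommodity flow problem with holding costs and extensions. *Mathematics of Operations Research*, 30:916–938, 2005.
3. L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing*, 36:1600–1630, 2007.
4. L. Fleischer and É. Tardos. Efficient continuous-time dynamic network flow algorithms. *Operations Research Letters*, 23:71–80, 1998.
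5. L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6:419–433, 1958.
6. M. Groß and M. Skutella. Maximum multicommodity flows over time without intermediate storage. In *Proceedings of the 20th European Symposium on Algorithms*, 2012.
7. A. Hall, S. Hippler, and M. Skutella. Multicommodity flows over time: Efficient algorithms and complexity. *Theoretical Computer Science*, 379:387–404, 2007.
8. B. Hoppe and É. Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25:36–62, 2000.
9. A. Itai. Two-commodity flow. *Journal of the ACM*, 25:596–611, 1978.
10. N. Kamiyama. Hardness of the bounded-cost dynamic flow problem in a fixed graph. arXiv:2612.05707, 2026.
11. J. B. Orlin. The complexity of dynamic/periodic languages and optimization problems. Report OS-R8505, CWI, Amsterdam, 1985.
12. M. Schlöter and R. Weismantel. Minimum-cost flows over time. arXiv:2206.00526, 2022.
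13. L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proceedings of the 5th ACM Symposium on Theory of Computing*, pages 1–9, 1973.
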